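\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\vX}{\mathbf{X}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vpsi}{\boldsymbol{\psi}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MST}{\mathrm{MST}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\pkonv}{\stackrel{p}{\rightarrow}}
\newcommand{\dkonv}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{Nonparametric Model Checking:\\ A Short Proof of the Null Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

In the heteroscedastic regression model $Y=m(\vX)+\sigma(\vX)\epsilon$, Zambom and
Akritas (2012a) test the relevance of one covariate by a one-way ANOVA on windows of
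Nadaraya--Watson residuals. We give a short, self-contained proof of their main theorem,
the asymptotic normality of the statistic under the null hypothesis. The statistic is a
quadratic form, and smoothing changes each of its coefficients by too little to affect
the limit. Only Bernstein's inequality, the law of large numbers and Lyapunov's theorem
are needed. The original argument tacitly requires the kernel estimator to keep its
interior rate up to the boundary of the support. We work under an explicit and strictly
weaker boundary condition, and show that the theorem is false if no such condition is
imposed.

\medskip
\noindent\textbf{Keywords:} Nonparametric regression; significance tests; quadratic
forms; linear smoothers; boundary bias.

\section{Introduction}\label{sec:intro}

Consider the regression function $m(\vX)=E(Y|\vX)$ of a response $Y$ on $d$ covariates.
Whether a given covariate can be dropped from $m$ may be examined, without a parametric
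model, by fitting the other covariates and looking for structure in the residuals. The
tests of Fan and Li (1996) and Lavergne and Vuong (2000) are of this kind. A second line
of work starts from the one-way ANOVA with many factor levels of Akritas and Papadatos
(2004). Wang, Akritas and Van Keilegom (2008) took windows of neighboring observations as
the cells, and Zambom and Akritas (2012a), henceforth ZA, filled these cells with
Nadaraya--Watson residuals. Versions with local polynomial residuals appear in Zambom and
Akritas (2012b, 2014). Zambom and Wang (2026) treat a volatility model, with growing
windows and a root-$n$ consistent fit.

The main result of ZA, their Theorem 2.1, gives the limiting null distribution. Its proof
passes through three auxiliary lemmas and two remainder lemmas, in which the effect of
estimating the regression function is expanded into multiple sums that are bounded one by
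one. It uses the Dvoretzky--Kiefer--Wolfowitz inequality and the uniform convergence
theorems of R\"uschendorf (1977) and Hansen (2008). For the reduction to a leading term,
and for the normality of that term, it refers to arguments of Wang et al.\ (2008). Zambom
and Akritas (2012b) write out a proof of normality with large and small blocks, and refer
to ZA for the remainders.

The present paper has two aims. The first is a complete proof that uses none of these
results. It rests on one observation: a quadratic form in $n$ independent errors is
$o_p(n^{1/2})$ if all its coefficients are uniformly $o(n^{-1/2})$. Kernel weights are
this small, so a single bound on the entries of one matrix disposes of all remainders that
are quadratic in the errors. The second aim is to settle what must be assumed at the
boundary of the support. The printed statement is silent on this point and, read
literally, is false. We prove it in every case in which the uniform estimates used by ZA
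hold, and also for standard designs in which they fail.

Several ingredients are borrowed. The leading term is that of Wang et al.\ (2008), and the
count of overlapping windows that gives its variance is in ZA. Specification tests are
treated as quadratic forms in residuals by Ellison and Ellison (2000), and moment bounds
for quadratic forms go back to Whittle (1960). Calculating with matrices whose absolute
row and column sums are bounded is customary in spatial econometrics; see Kelejian and
Prucha (2001) and Lee (2004). Blocking is Bernstein's device, as in Hoeffding and Robbins
(1948).

Section \ref{sec:main} defines the statistic, states the theorem and discusses the
boundary condition. The whole proof is in Appendices \ref{app:aux} and \ref{app:proof}.
Appendix \ref{app:details} justifies the claims about the boundary and is not used in that
proof. Local alternatives are not considered.

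\section{Nonparametric Model Checking}\label{sec:main}

\subsection{The Hypothesis and the Statistic}

Write $\vX=(U,Z)$, where $Z$ is the covariate under test and $U$ has dimension $q=d-1$.
These are $X_2$ and $\vX_1$ in ZA. The model is $Y=m(\vX)+\sigma(\vX)\epsilon$ with
$E(\epsilon|\vX)=0$ and $E(\epsilon^2|\vX)=1$, and the hypothesis is
\begin{equation}\label{H0}
H_0:\ m(u,z)=m_1(u).
\end{equation}
An iid sample of size $n$ is relabeled so that $Z_1<\dots<Z_n$, and
$\xi_j=Y_j-m_1(U_j)$ denotes the $j$th error.

Let $K$ be a bounded kernel on $\mathbb R^q$ that vanishes for $\|t\|>\rho$, with the
usual normalization $\int K(t)dt=1$ and $\int tK(t)dt=0$. For a symmetric positive
definite bandwidth matrix $H=H_n$ put $K_H(u)=|H|^{-1}K(H^{-1}u)$ and
\[
\hat f(u)=\frac1n\sum_{k=1}^nK_H(u-U_k),\qquad
\hat m_1(u)=\frac1{n\hat f(u)}\sum_{k=1}^nK_H(u-U_k)Y_k .
\]
The residuals are $\hat\xi_j=Y_j-\hat m_1(U_j)$. In vector form,
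\begin{equation}\label{res}
\hat\vxi=(I-S)\vxi-\vb,\qquad S_{jk}=\frac{K_H(U_j-U_k)}{n\hat f(U_j)},\qquad
b_j=\sum_kS_{jk}\{m_1(U_k)-m_1(U_j)\}.
\end{equation}

Fix an odd integer $p\ge3$. The ANOVA cells are the $N=n-p+1$ windows
$W_i=\{i,\dots,i+p-1\}$. With cell totals $s_i=\sum_{j\in W_i}\hat\xi_j$ and their average
$\bar s$, the mean squares are
\[
\MST=\frac1{(N-1)p}\sum_{i=1}^N(s_i-\bar s)^2,\qquad
\MSE=\frac1{N(p-1)}\sum_{i=1}^N\sum_{j\in W_i}\Big(\hat\xi_j-\frac{s_i}p\Big)^2 .
\]
The test rejects $H_0$ when $\MST-\MSE$ is large.

\subsection{Asymptotic results}

\subsubsection{The null distribution}

The assumptions listed by ZA are as follows.
\begin{itemize}
\item[(A1)] The density $f$ of $U$ and the density of $Z$ are bounded away from zero on
their supports. Both $f$ and $m_1$ have bounded, uniformly continuous second derivatives.
\item[(A2)] The function $v(z)=E(\xi^2|Z=z)$ is Lipschitz, $\sigma^2(\cdot)$ is bounded,
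and $E\epsilon^4<\infty$.
\item[(A3)] All eigenvalues of $H$ have the same order as the largest one, $\lambda$, and
$n\lambda^8\to0$, $n\lambda^{2q}/(\log n)^2\to\infty$.
\end{itemize}
As in the proof of ZA, the support $\cU$ of $U$ is compact. Smoothness in (A1) means that
$f$ and $m_1$ agree on $\cU$ with functions of that smoothness on $\mathbb R^q$. The two
rates in (A3) say exactly that
\begin{equation}\label{rates}
\lambda^2=o(n^{-1/4}),\qquad r_n:=\Big(\frac{\log n}{n\lambda^q}\Big)^{1/2}=o(n^{-1/4}).
\end{equation}

For $u\in\cU$, the population versions of the denominator and numerator of the bias are
\[
f_n(u)=EK_H(u-U),\qquad \beta_n(u)=E\big[K_H(u-U)\{m_1(U)-m_1(u)\}\big].
\]
Since $m_1$ is Lipschitz on $\cU$, we have $\beta_n=O(\lambda)$ uniformly. Let the
boundary strip $\partial_n$ consist of those $u\in\cU$ for which the closed ball of radius
$\rho\lambda$ about $u$ is not contained in $\cU$. Uniformly on $\cU\setminus\partial_n$,
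Taylor's formula gives
\begin{equation}\label{interior}
\begin{split}
f_n(u)&=\int K(t)f(u-Ht)\,dt=f(u)+O(\lambda),\\
\beta_n(u)&=\int K(t)\{-f(u)\nabla m_1(u)'Ht+O(\lambda^2)\}\,dt=O(\lambda^2).
\end{split}
\end{equation}
ZA take this interior behavior to persist on all of $\cU$. Specifically, the proofs of
their Lemmas C.1 and C.2 use that, for some $c>0$,
\begin{equation}\label{ZA}
P\Big(\inf_{\cU}\hat f\ge c\Big)\to1
\qquad\text{and}\qquad
\sup_{\cU}|\hat m_1-m_1|=O_p(r_n+\lambda^2).
\end{equation}
We do not assume (\ref{ZA}). We keep only two of its consequences, which concern the strip
alone.
\begin{itemize}
\item[(B1)] $\liminf_n\,\inf_{u\in\partial_n}f_n(u)>0$.
\item[(B2)] $E\big[\{E(|\beta_n(U)|\,I(U\in\partial_n)\mid Z)\}^2\big]=o(n^{-1/2})$.
\end{itemize}

\begin{thm}\label{thm:main}
Let (A1)--(A3), (B1) and (B2) hold. Under $H_0$ in (\ref{H0}),
\[
n^{1/2}(\MST-\MSE)\dkonv N\Big(0,\frac{2p(2p-1)}{3(p-1)}\,\tau^2\Big),
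\qquad \tau^2=E\,v^2(Z).
\]
\end{thm}

The statement in ZA prints $\tau$ for $Ev^2(Z)$, but their proof and their variance
estimator both treat it as $\tau^2$. Their requirement that $K$ have bounded variation is
not needed here.

\subsubsection{The boundary condition}

The next result shows that (B1) and (B2) exclude no case covered by the original
argument, that they hold in the usual designs, and that neither can simply be deleted.

\begin{thm}\label{thm:boundary}
Let (A1)--(A3) and $H_0$ hold.
\begin{enumerate}
\item (\textbf{The Original Setting}) Relation (\ref{ZA}) implies (B1) and (B2).
\item (\textbf{Convex Supports}) If $\cU$ is convex and $K$ is nonnegative and bounded
away from zero near the origin, then (B1) holds. If, moreover, $(U,Z)$ has a bounded
density or $n\lambda^6\to0$, then (B2) holds.
\item (\textbf{Counterexamples}) There is a model satisfying (B1) in which
$n^{1/2}(\MST-\MSE)\pkonv+\infty$. There is a model satisfying (B2) in which the
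statistic is undefined with probability tending to one.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark.} Conditions (B1) and (B2) are strictly weaker than (\ref{ZA}).
Let $\vX$ be uniform on $[0,1]^d$ with $d=3$ or $4$, let $m_1(u)$ be the first coordinate
of $u$, let $K$ be uniform on $[-1,1]^q$, and let $H=\lambda I$. Part 2 applies for every
bandwidth allowed by (A3). However, $\beta_n(0)$ is a fixed positive multiple of
$\lambda$, and $n^{1/4}\lambda\to\infty$ because $q\ge2$. By the proof of Part 1, this is
incompatible with (\ref{ZA}).

\appendix
\bigskip\bigskip
\noindent{\huge\bf Appendix}

\section{Auxiliary Results}\label{app:aux}

Throughout, $n$ is large, and $c$ and $C$ are positive constants that do not depend on $n$
and may change from line to line.

\begin{lemma}\label{lem:form}
We have $N(\MST-\MSE)=\hat\vxi'A\hat\vxi$ with $A=B-R$, where $B$ and $R$ are nonrandom
symmetric matrices satisfying
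\[
B_{jj}=0,\qquad B_{jk}=\frac{\#\{i:\ j,k\in W_i\}}{p-1}\quad(j\ne k),\qquad
0\le R_{jk}\le\frac p{N-1}.
\]
In particular, $\sum_k|A_{jk}|\le C$ for every $j$.
\end{lemma}

\begin{proof}
Expanding the squares gives
\[
N\,\MST=\frac1p\sum_is_i^2-\frac1{(N-1)p}\sum_{i\ne l}s_is_l,\qquad
N\,\MSE=\frac1{p-1}\sum_i\Big(\sum_{j\in W_i}\hat\xi_j^2-\frac{s_i^2}p\Big).
\]
The difference is
\[
\frac1{p-1}\sum_i\Big(s_i^2-\sum_{j\in W_i}\hat\xi_j^2\Big)
-\frac1{(N-1)p}\sum_{i\ne l}s_is_l ,
\]
and these two terms define $B$ and $R$. An index lies in at most $p$ windows, so
$\sum_kB_{jk}\le p$ and $R_{jk}\le p^2/\{(N-1)p\}$.
\end{proof}

\begin{lemma}\label{lem:weights}
Under (A1), (A3) and (B1) there are events $\Omega_n$, determined by the covariates, such
that $P(\Omega_n)\to1$ and, on $\Omega_n$,
\[
\max_{j,k}|S_{jk}|\le\frac C{n\lambda^q},\qquad
\max_k\sum_j|S_{jk}|\le C,\qquad
\max_j\Big|b_j-\frac{\beta_n(U_j)}{f_n(U_j)}\Big|\le C\lambda r_n .
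\]
Moreover $f_n\ge c$ on $\cU$, so that $\max_j|b_j|\le C\lambda$ on $\Omega_n$.
\end{lemma}

\begin{proof}
The bound $f_n\ge c$ follows from (\ref{interior}) and (B1). The other claims do not
depend on the labeling, so we may take the $U_j$ to be iid. Let $\phi(u,\tilde u)$ be any
of the three functions
\[
K_H(u-\tilde u),\qquad |K_H(\tilde u-u)|,\qquad
\lambda^{-1}K_H(u-\tilde u)\{m_1(\tilde u)-m_1(u)\}.
\]
On $\cU^2$ we have $|\phi|\le C\lambda^{-q}I(\|u-\tilde u\|\le\rho\lambda)$. Hence
$\bar\phi(u)=E\phi(u,U)$ is bounded and $E\phi^2(u,U)\le C\lambda^{-q}$.

Bernstein's inequality states that
$P(|\sum V_k|>x)\le2\exp\{-x^2/(2w+2\alpha x/3)\}$ for independent centered variables
with $|V_k|\le\alpha$ and $\sum EV_k^2\le w$. Apply it, given $U_j$, to
$V_k=\phi(U_j,U_k)-\bar\phi(U_j)$, $k\ne j$, with $\alpha=C\lambda^{-q}$ and
$w=Cn\lambda^{-q}$. If $x$ is a large constant multiple of $nr_n$, the bound is at most
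$2n^{-2}$. The term $k=j$ is $O(\lambda^{-q})=o(nr_n)$. Thus, with probability at least
$1-6/n$, all three functions satisfy
\[
\max_j\Big|\frac1n\sum_k\phi(U_j,U_k)-\bar\phi(U_j)\Big|\le Cr_n .
\]
The first function gives $\hat f(U_j)=f_n(U_j)+O(r_n)\ge c$, which bounds the entries of
$S$. The second then bounds its column sums. The third gives
$\hat f(U_j)b_j=\beta_n(U_j)+O(\lambda r_n)$, and we divide by $\hat f(U_j)$, recalling
that $\beta_n=O(\lambda)$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $\cX$ be the $\sigma$-field of all the covariates and $\cZ$ that of the $Z$'s alone.
The ordering depends only on the $Z$'s. Hence the $\xi_j$ are independent given $\cX$,
and the pairs $(U_j,\xi_j)$ are independent given $\cZ$, each with the law of $(U,\xi)$
given $Z=Z_j$. Under either conditioning the $\xi_j$ are centered with bounded variances.
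It follows that \emph{the products $\xi_j\xi_k$, $j<k$, are centered and uncorrelated,
with bounded variances.}

By (\ref{res}) and Lemma \ref{lem:form}, on $\Omega_n$,
\begin{equation}\label{decomp}
N(\MST-\MSE)=\vxi'B\vxi+\vxi'M\vxi-2\va'\vxi+\vb'A\vb,
\end{equation}
where $M=S'(AS)-AS-(AS)'-R$ and $\va=(I-S)'A\vb$ are $\cX$-measurable. As $N/n\to1$, it
suffices to show that the last three terms are $o_p(n^{1/2})$ and that
$n^{-1/2}\vxi'B\vxi$ has the stated limit.

\medskip
\noindent\textbf{Step 1: The noise in the fit.}
Both $A$ and $S'$ have bounded absolute row sums. Multiplying on the left by either of
them therefore increases the largest absolute entry of a matrix or vector by at most a
constant factor. So, on $\Omega_n$,
\[
\mu:=\max_{j,k}|M_{jk}|\le\frac C{n\lambda^q}=o(n^{-1/2}),\qquad \max_j|a_j|\le C\lambda .
\]
Given $\cX$, the diagonal part of $\vxi'M\vxi$ has mean absolute value at most $Cn\mu$,
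the off-diagonal part has second moment at most $Cn^2\mu^2$, and $\va'\vxi$ has second
moment at most $Cn\lambda^2$. All three are $o_p(n^{1/2})$.

\medskip
\noindent\textbf{Step 2: The bias of the fit.}
Put $g_j=|\beta_n(U_j)|+\lambda r_n\le C\lambda$ and $\gamma_j=E(g_j|\cZ)$. By
(\ref{rates}), (\ref{interior}) and (B2),
\[
E\sum_j\gamma_j^2\le Cn\{\lambda^4+\lambda^2r_n^2+o(n^{-1/2})\}=o(n^{1/2}).
\]
On $\Omega_n$ we have $|b_j|\le Cg_j$. The $g_j$ are independent given $\cZ$, and
$|A_{jj}|\le C/n$. Using $2\gamma_j\gamma_k\le\gamma_j^2+\gamma_k^2$, we get
\[
E\Big(\sum_{j,k}|A_{jk}|g_jg_k\,\Big|\,\cZ\Big)
\le C\lambda^2+\sum_{j\ne k}|A_{jk}|\gamma_j\gamma_k
\le C\lambda^2+C\sum_j\gamma_j^2 .
\]
Markov's inequality now gives $\vb'A\vb=o_p(n^{1/2})$.

\medskip
\noindent\textbf{Step 3: The leading term.}
Let $\kappa(z)=E(\xi^4|Z=z)$, so that $E\kappa(Z)<\infty$. Condition on a realization of
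the $Z$'s for which the strong law holds for $v^2(Z)$, for $\kappa(Z)$, and for
$I(|Z|>t)$, $t=1,2,\dots$. Write $v_j=v(Z_j)$ and $\kappa_j=\kappa(Z_j)$.

Since $v$ is bounded and Lipschitz and the $Z_j$ increase, for each $t$ we have
\[
\sum_{j<n}|v_{j+1}-v_j|\le Ct+C\,\#\{j:|Z_j|>t\},
\]
so this sum is $o(n)$. The entries of $B$ lie in $[0,1]$ and vanish for $|j-k|\ge p$. For
$p\le j\le N$, the nonzero entries of row $j$ are $l/(p-1)$, $l=1,\dots,p-1$, each
occurring twice. Consequently
\begin{equation}\label{var}
\frac1n\Var(\vxi'B\vxi)=\frac2n\sum_{j,k}B_{jk}^2v_jv_k
=\frac2n\sum_jv_j^2\sum_kB_{jk}^2+o(1)\to\frac{2p(2p-1)}{3(p-1)}\,\tau^2 .
\end{equation}

Cut $\{1,\dots,n\}$ into consecutive blocks of length $L=\lceil n^{1/8}\rceil$, the last
possibly shorter. Let $T_\ell$ be the sum of the terms $2B_{jk}\xi_j\xi_k$, $j<k$, with
both indices in block $\ell$. The $T_\ell$ are independent and centered. Only $O(n/L)$
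nonzero terms of $\vxi'B\vxi$ are left out. As all terms are uncorrelated, those left out
sum to $o_p(n^{1/2})$, and $n^{-1}\sum_\ell\Var(T_\ell)$ has the limit in (\ref{var}).

By the Cauchy--Schwarz inequality $E|\xi_j|^3\le(v_j\kappa_j)^{1/2}$, so
$E|\xi_j\xi_k|^3\le C(\kappa_j+\kappa_k)$ for $j\ne k$. Each $T_\ell$ has at most $pL$
nonzero terms, and H\"older's inequality yields
\[
\sum_\ell E|T_\ell|^3\le CL^2\sum_j\kappa_j=O(n^{5/4})=o(n^{3/2}).
\]
By Lyapunov's theorem, row sums of independent centered variables tend in law to
$N(0,s^2)$ if their variances tend to $s^2\ge0$ and the sums of third absolute moments
tend to zero. Hence $n^{-1/2}\sum_\ell T_\ell$, and with it $n^{-1/2}\vxi'B\vxi$, has the
stated limit for almost every realization of the $Z$'s. Dominated convergence removes the
conditioning.
\end{proof}

\section{Derivations for the Boundary Condition}\label{app:details}

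\begin{proof}[\textbf{Proof of Theorem \ref{thm:boundary}}]
\textbf{Part 1: The Original Setting.}
Take any nonrandom sequence $u_n\in\cU$. The variables $\hat f(u_n)$ and
$\hat f(u_n)\{\hat m_1(u_n)-m_1(u_n)\}$ are averages of iid terms. Their means are
$f_n(u_n)=O(1)$ and $\beta_n(u_n)$, and their variances are
$O(1/(n\lambda^q))=o(r_n^2)$. Thus (\ref{ZA}) forces $\liminf f_n(u_n)\ge c$ and
$\beta_n(u_n)=O(r_n+\lambda^2)$. Since the sequence is arbitrary, (B1) holds and
$\sup_{\cU}|\beta_n|=o(n^{-1/4})$, which implies (B2).

\medskip
\noindent\textbf{Part 2: Convex Supports.}
The set $\cU$ contains a closed ball, with center $u_0$ and radius $\delta$ say. For
$u\in\cU$ and $0<t<1$, the ball with center $(1-t)u+tu_0$ and radius $t\delta$ lies in
$\cU$ and within distance $Ct$ of $u$. If $t$ is a small constant multiple of $\lambda$,
then $K_H(u-\cdot)\ge c\lambda^{-q}$ on this ball, which gives (B1).

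Taking $t=\rho\lambda/\delta$ shows that $\partial_n$ is disjoint from the subset
$(1-t)\cU+tu_0$ of $\cU$, and so has volume $O(\lambda)$. With
$\pi_n=P(U\in\partial_n|Z)$, the left side of (B2) is at most $C\lambda^2E\pi_n^2$. If the
joint density is bounded, then so is the conditional density of $U$ given $Z$, by (A1).
In that case $\pi_n\le C\lambda$ and the bound is $O(\lambda^4)=o(n^{-1/2})$. In general
$E\pi_n^2\le E\pi_n\le C\lambda$, and the bound $O(\lambda^3)$ suffices when
$n\lambda^6\to0$.

\medskip
\noindent\textbf{Part 3: Counterexamples.}
In both examples $H=\lambda I$ with $\lambda=n^{-1/7}$, $\sigma=1$, and $\epsilon$ is
standard normal and independent of $\vX$.

For the first, take $q=1$, $m_1(u)=u$ and $K$ uniform on $[-1,1]$. With
$J_k=(2^{-k},2^{1-k}]$, let $(U,Z)$ have the density
\[
\sum_{k\ge1}2^kI(u\in J_k,\ z\in J_k).
\]
Both marginals are uniform on $[0,1]$, and (A1)--(A3) and (B1) hold. Steps 1 and 3 did not
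use (B2), so by (\ref{decomp}) it is enough to prove that
$n^{-1/2}\vb'A\vb\pkonv+\infty$. Here
\[
\psi_j:=\frac{\beta_n(U_j)}{f_n(U_j)}
=\tfrac12(\lambda-U_j)_+-\tfrac12(\lambda-1+U_j)_+ .
\]
We have $r_n=o(\lambda^2)$ and $\sum_j|\psi_j|=O_p(n\lambda^2)$, so Lemmas
\ref{lem:form} and \ref{lem:weights} give $\vb'A\vb=\vpsi'B\vpsi+O_p(n\lambda^4)$.

If $t$ is a power of $1/2$, then $U_j\le t$ exactly when $Z_j\le t$. With $t=1/2$, this
shows that all positive $\psi_j$ precede all negative ones. Hence at most $p^2$ terms of
$\vpsi'B\vpsi$ are negative, and each is $O(\lambda^2)$. With
$t\in(\lambda/4,\lambda/2]$, it shows that $\psi_j\ge\lambda/4$ for the first $\nu$
indices, where $\nu$ is binomial$(n,t)$. Since $B_{j,j+1}\ge1/(p-1)$, we obtain
$\vb'A\vb\ge cn\lambda^3=cn^{4/7}$ with probability tending to one.

For the second example, take $q=2$, $\vX$ uniform on $[0,1]^3$ and $m_1=0$, so that
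$\beta_n=0$. Let $K$ be uniform on $Q\cup(-Q)$, where $Q=[1,2]\times[-2,-1]$. Then
(A1)--(A3) and (B2) hold, but $\hat f=0$ on $[0,\lambda)^2$. As $n\lambda^2\to\infty$,
this square contains some $U_j$ with probability tending to one, and the corresponding
residual is undefined.
\end{proof}

\end{document}
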